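\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\er}{\widehat{\mathcal{R}}_S}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}

\title{Gradient Descent Saturates Beyond Least Squares:\\ Exact Rates for Early Stopping with Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

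\begin{document}
\maketitle

\begin{abstract}
For the square loss, early-stopped gradient descent in a Hilbert space attains the minimax rate under a source condition of any order $r$, whereas ridge regression stops improving at $r=1/2$. Whether this advantage survives for the losses used in classification and robust regression has remained open. We show that it does not. With capacity exponent $\alpha$, the worst-case excess risk of optimally stopped gradient descent is of exact order $n^{-\alpha(2\bar r+1)/(\alpha(2\bar r+1)+1)}$, where $\bar r=\min\{r,1/2\}$. This holds for the logistic, exponential and pseudo-Huber losses, and for every smooth non-quadratic canonical loss. Up to a logarithm, saturation occurs on a single well-specified distribution whose minimizer satisfies all source conditions at once. Both bounds rest on a comparison between the empirical iterates and those driven by the population risk, with an error governed by the effective dimension. Finally, we show that a bounded number of restarts on local quadratic models restores the least-squares rate for every $r$.
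\end{abstract}

\section{Introduction}

Let $(x,y)$ be a random example whose feature vector $x$ lies in a separable Hilbert space $\Hc$, as it does in kernel methods. Given a loss $\ell$, the learner would like to solve
\begin{align*}
\min_{w\in\Hc}\Big\{\risk(w):=\E\,\ell(\ip{w}{x},y)\Big\},
\end{align*}
but it only sees $n$ independent examples $S=\{(x_i,y_i)\}_{i=1}^n$, and hence the empirical risk $\er(w):=\frac1n\sum_i\ell(\ip{w}{x_i},y_i)$. Gradient Descent (GD), also called kernel boosting in this context, starts from $W_0=0$ and iterates
\begin{align*}
W_{t+1}=W_t-\eta_t\nabla\er(W_t).
\end{align*}
The stopping time plays the role of the regularization parameter.

The difficulty of such a problem is usually described by two exponents, recalled in Section~\ref{sec:regularity}. The source exponent $r\ge0$ measures the regularity of the minimizer $w_*$, and the capacity exponent $\alpha>1$ measures the decay of the spectrum. For the square loss, a suitable stopping time $T$ gives, informally,
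\begin{align}\label{eq:ls}
\risk(W_T)-\risk(w_*)\lesssim n^{-\nu(r)},\qquad \nu(r):=\frac{\alpha(2r+1)}{\alpha(2r+1)+1},
\end{align}
for \emph{every} $r$, and this rate is minimax optimal \citep{caponnetto,blanchard,lin2020}. Ridge regression achieves \eqref{eq:ls} only for $r\le1/2$, a defect known as \emph{saturation} \citep{bauer,li2023}. The ability to profit from arbitrary regularity is a classical argument in favor of boosting and early stopping \citep{buhlmann,yao}.

For other losses the iterates are no longer spectral filters, and much less is known. Analyses based on convexity alone give slow rates, typically $n^{-1/2}$ \citep{lin2016,stankewitz,paik}. \citet{wei} proved \eqref{eq:ls} with $r=0$ for averaged iterates and locally strongly convex losses, including the logistic and exponential ones. \citet{guo} reach higher $r$ for robust losses, but they let a scale parameter grow with $n$, so that the loss becomes quadratic in the limit. For a fixed non-quadratic loss, the results with $r>0$ that we know of concern other estimators. \citet{marteau} obtain \eqref{eq:ls} for Tikhonov regularization when $r\le1/2$, and \citet{beugnot} propose iterated Tikhonov regularization to go past this value. This leaves a basic question: \emph{does GD itself satisfy \eqref{eq:ls} for all $r$, for instance in logistic regression?}

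We answer it in the negative, and we determine the exact rate. In Section~\ref{sec:upper}, we prove that GD stays as close to its \emph{expected dynamics}, driven by $\nabla\risk$, as it does for least squares. We deduce \eqref{eq:ls} for the last iterate when $r\le1/2$. In Section~\ref{sec:lower}, we show that no stopping rule improves on $n^{-\nu(1/2)}$, however large $r$ is. Section~\ref{sec:restart} shows that the algorithm is to blame, since a restarted variant achieves \eqref{eq:ls} for all $r$.

Comparing empirical and population trajectories is standard for least squares \citep{yao}. Their closeness is the subject of the deep bootstrap hypothesis of \citet{nakkiran}, which \citet{ghosh} studied for kernel least squares; see also \citep{li2026} for inference on gradient flows in $\mathbb R^d$. As in \citet{amir} and \citet[Th.~3]{dupuis}, we evaluate the sampling error of the gradient only along the expected trajectory, which does not depend on the data. Their bounds are in the ambient norm and grow respectively polynomially and exponentially with time. Fast rates require a bound in the prediction norm at the scale of the effective dimension, which is what we provide. All proofs are given in the appendices.

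\section{Setting and Notations}

\subsection{Learning Dynamics}

A \emph{schedule} is a deterministic sequence $\eta_t\in(0,1]$ whose elapsed time $\tau_t:=\sum_{s<t}\eta_s$ tends to infinity. The empirical and expected dynamics are
\begin{align*}
W_{t+1}=W_t-\eta_t\nabla\er(W_t),\qquad Y_{t+1}=Y_t-\eta_t\nabla\risk(Y_t),\qquad W_0=Y_0=0.
\end{align*}

\begin{assumption}\label{a:data}
We have $\|x\|\le1$ almost surely, and $\risk$ has a minimizer $w_*$ with $\|w_*\|\le R$.
\end{assumption}

We write $\ex(w):=\risk(w)-\risk(w_*)$ for the excess risk. Derivatives of $\ell$ are taken in its first argument, and we only need to control them on a bounded interval.

\begin{assumption}\label{a:loss}
For every label $y$, the function $\ell(\cdot,y)$ is convex and of class $C^2$. On $[-B,B]$, where $B:=2R+1$, we have $|\ell|,|\ell'|\le L$ and $0<m\le\ell''\le1$, and $\ell''$ is $K$-Lipschitz.
\end{assumption}

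The bound $\ell''\le1$ is a normalization, obtained by rescaling the loss. With it, $\eta_t\le1$ is the usual requirement that the step size be at most the inverse smoothness. For bounded labels, Assumption~\ref{a:loss} covers the square, logistic, Poisson, exponential, pseudo-Huber and log-cosh losses.

\subsection{Regularity Properties}\label{sec:regularity}

Let $H:=\nabla^2\risk(w_*)$, and write $\|v\|_A^2:=\ip{v}{Av}$ for a positive operator $A$. The \emph{effective dimension} is $\Nc(\lambda):=\operatorname{tr}\big(H(H+\lambda)^{-1}\big)$. Following \citep{marteau,beugnot}, we express regularity through $H$. For the square loss, $H$ is the covariance operator and the conditions below are the classical ones.

\begin{assumption}[Source and capacity conditions]\label{a:source}
For some $r\ge0$ and $\alpha>1$, we have $w_*=H^rv$ with $\|v\|\le\Gamma$, and $\Nc(\lambda)\le Q\lambda^{-1/\alpha}$ for all $\lambda\in(0,1]$.
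\end{assumption}

Throughout, $\bar r:=\min\{r,1/2\}$, $\zeta\in(0,1)$ is a failure probability, and $q:=\log(8/\zeta)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the parameters of the assumptions in force. They may change from line to line, and never depend on $n$, the schedule or the dimension. We have not tried to optimize them.

\section{From Expected to Empirical Rates}\label{sec:upper}

Our first result compares the two dynamics. It needs no source condition.

\begin{theorem}\label{th:compare}
Under Assumptions~\ref{a:data} and~\ref{a:loss}, there is a constant $C$ with the following property. Let $\tau_T\ge4$, and set
\begin{align*}
\lambda:=\frac1{\tau_T},\qquad \eps^2:=\frac{q\,(1+\Nc(\lambda))}{n}.
\end{align*}
If $n\lambda\ge C\log(8n/\zeta)$ and $C\eps^2\le\lambda$, then with probability at least $1-\zeta$,
\begin{align}
\|W_T-Y_T\|_H^2+\lambda\max_{t\le T}\|W_t-Y_t\|^2&\le C\eps^2,\label{eq:compare}\\
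|\risk(W_T)-\risk(Y_T)|&\le C\Big(\eps\sqrt{\ex(Y_T)}+\eps^2\Big).\label{eq:bootstrap}
\end{align}
\end{theorem}

The quantity $\eps^2$ is the familiar variance term of least squares. By \eqref{eq:bootstrap}, the ratio $\ex(W_T)/\ex(Y_T)$ is close to one as long as $\ex(Y_T)$ is much larger than this term.

\begin{remark}
The difference $W_t-Y_t$ performs gradient descent on a convex function that changes only when $Y_t$ moves. Thus, when Gr\"onwall's argument is applied to the prediction norm, the exponent is a \emph{length} of the expected trajectory. Over the second half of training this length is at most $2R$, whatever the horizon.
\end{remark}

It remains to understand the expected dynamics, which is a deterministic question.

\begin{theorem}\label{th:bias}
Under Assumptions~\ref{a:data}, \ref{a:loss} and~\ref{a:source}, whenever $\tau_T\ge4$,
\begin{align*}
\|Y_T-w_*\|\le C\tau_T^{-\bar r},\qquad \ex(Y_T)\le C\tau_T^{-(2\bar r+1)}.
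\end{align*}
\end{theorem}

\citet{hanke} obtained estimates of this form, for the same range of exponents, for the nonlinear Landweber iteration in inverse problems. We use their expansion around the linearized iteration. Their argument requires the source element to be small, and we remove this requirement using convexity. Balancing the two theorems gives the following rate.

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{a:data}, \ref{a:loss} and~\ref{a:source}, there are constants $C_1,C$ such that the following holds for all $n$ large enough, depending on $\zeta$ and on the parameters of the assumptions. Let $T$ be the last index with $\tau_T^{2\bar r+1+1/\alpha}\le n/(C_1q)$. Then, with probability at least $1-\zeta$,
\begin{align*}
\ex(W_T)\le C\,(q/n)^{\nu(\bar r)}.
\end{align*}
\end{theorem}

For $r\le1/2$ this is \eqref{eq:ls}, with no averaging and no factor $\log n$. The next section shows that the truncation of $r$ cannot be removed.

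\section{Proving Saturation Through the Expected Dynamics}\label{sec:lower}

A lower bound must exclude the square loss, which is the purpose of the last condition below.

\begin{assumption}[Non-quadratic loss]\label{a:nonquad}
For each $|\theta|\le R/2$ there is a label distribution $P_\theta$ such that $\rho_\theta(u):=\E_{y\sim P_\theta}\ell(u,y)$ is minimized at $u=\theta$. Under $P_0$, the variable $\ell'(0,y)$ is not almost surely zero. For some $\theta_1\ne0$, the remainder
\begin{align*}
u\longmapsto\rho_{\theta_1}'(u)-\rho_{\theta_1}''(\theta_1)(u-\theta_1)
\end{align*}
is nonzero at $u=0$ and does not change sign between $0$ and $\theta_1$.
\end{assumption}

We verify this in Appendix~\ref{app:losses} for the exponential, pseudo-Huber and log-cosh losses. We also verify it for every smooth canonical loss $A(u)-yu$ with $A$ non-quadratic on $[-R/2,R/2]$, which includes logistic and Poisson regression. The following theorem is our main result.

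\begin{theorem}\label{th:lower}
Let the loss satisfy Assumptions~\ref{a:loss} and~\ref{a:nonquad}, let $\Hc$ be infinite-dimensional, and let $\alpha>1$.
\begin{enumerate}
\item[(i)] For every $r\ge0$ there are $\Gamma$ and $Q$ such that, for every $\zeta$ and all large $n$, some distribution satisfying Assumptions~\ref{a:data} and~\ref{a:source} has the following property. For every schedule, with probability at least $1-\zeta$,
\begin{align*}
\inf_{t\ge0}\ex(W_t)\ge c\,n^{-\nu(\bar r)}.
\end{align*}
\item[(ii)] There is a single distribution satisfying Assumption~\ref{a:data} and the capacity condition, for which $w_*$ is an eigenvector of $H$ with positive eigenvalue, and which has the following property. For every $\zeta$, all large $n$ and every schedule, with probability at least $1-\zeta$,
\begin{align*}
\inf_{t\ge0}\ex(W_t)\ge \frac{c\,n^{-\nu(1/2)}}{\log n}.
\end{align*}
\end{enumerate}
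Here $c$ and the threshold on $n$ may also depend on the loss and on $\zeta$. The distributions are well specified: given $x$, the label has law $P_{\ip{w_*}{x}}$.
\end{theorem}

Part (i) matches Theorem~\ref{th:upper} for every $r$ and $\alpha$. In part (ii), the source condition holds for all $r$ simultaneously, so \eqref{eq:ls} would predict a rate $n^{-1+o(1)}$. Since the infimum is inside the probability, the bounds apply to every stopping rule, even one that knows $\risk$.

The mechanism is already present in the expected dynamics. Take a direction of small curvature $\mu$ in which $w_*$ has no component. With the square loss, $Y_t$ never moves in this direction. With another loss, the Hessian met during the first steps differs from $H$, and $Y_t$ can be displaced by an amount of order $\sqrt\mu$. This displacement costs an excess risk of order $\mu^2$, and undoing it takes a time of order $1/\mu$. A bias of order $\tau_t^{-2}$ therefore remains. Theorem~\ref{th:compare} transfers it to $W_t$ until the variance takes over.

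\section{Recovering the Fast Rates Through Restarts}\label{sec:restart}

The harmful displacement is created far from $w_*$. It can be reduced by starting again from the origin, with the curvature frozen at the current estimate. Split the sample into parts $S_0,\dots,S_k$ of size $\lfloor n/(k+1)\rfloor$, and use unit steps. Let $w^{(0)}$ be the result of $T$ steps of GD on $S_0$. For $1\le j\le k$, let $w^{(j)}$ be the result of $T$ steps of GD, \emph{started from $0$}, on the second-order Taylor polynomial of $\widehat{\risk}_{S_j}$ at $w^{(j-1)}$. This is a form of iteratively reweighted least squares with early-stopped inner solves.

\begin{theorem}\label{th:restart}
Suppose that Assumptions~\ref{a:data}, \ref{a:loss} and~\ref{a:source} hold with $r>1/2$. Take $k=\lceil2r-1\rceil$ and $T=\lfloor(n/q)^{1/(2r+1+1/\alpha)}\rfloor$. For $n$ large enough, with probability at least $1-\zeta$,
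\begin{align*}
\ex(w^{(k)})\le C\,(q/n)^{\nu(r)}.
\end{align*}
\end{theorem}

Rates of this form were stated by \citet{beugnot} for iterated Tikhonov regularization; our proof is independent of theirs. Together, Theorems~\ref{th:lower} and~\ref{th:restart} show that plain GD is suboptimal by a power of $n$ for every $r>1/2$.

\section{Conclusion}

We determined the worst-case rate of early-stopped GD for a broad family of smooth non-quadratic losses. GD matches the least-squares rate up to $r=1/2$ and then saturates, at the same point as ridge regression. Among smooth canonical losses, only the square loss escapes. Our lower bound is a worst case over feature distributions, and it concerns deterministic step sizes in the stable range. It leaves room for faster rates with particular kernels, for instance when the source spaces are closed under composition with smooth functions. Large or adaptive steps, and targets outside $\Hc$, are also left for future work.

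\newpage
\appendix

\noindent The appendix has three parts:
\begin{itemize}
\item Appendix~\ref{app:background} states the classical results that we use.
\item Appendix~\ref{app:losses} checks Assumption~\ref{a:nonquad} for common losses.
\item Appendix~\ref{app:proofs} proves the theorems.
\end{itemize}

\section{Technical Background}\label{app:background}

\subsection{Concentration Inequalities}

The first inequality is the Rosenthal--Burkholder inequality of \citet{pinelis}, specialized to bounded independent vectors.

\begin{theorem}\label{th:pinelis}
Let $X,X_1,\dots,X_n$ be i.i.d.\ in a separable Hilbert space, with $\|X\|\le b$ and $\E\|X\|^2\le\sigma^2$. For $p\ge2$ and a universal constant $C$,
\begin{align*}
\Big(\E\Big\|\frac1n\sum_iX_i-\E X\Big\|^p\Big)^{1/p}\le C\Big(\sigma\sqrt{p/n}+bp/n\Big).
\end{align*}
\end{theorem}

Let $\Sigma:=\E[x\otimes x]$ and $\hS:=\frac1n\sum_ix_i\otimes x_i$. The second inequality is a standard consequence of Bernstein's inequality for operators \citep{minsker}.

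\begin{theorem}\label{th:cov}
There is a universal constant $C$ such that, if $\|x\|\le1$, $\lambda\in(0,1]$ and $n\lambda\ge C\log(8n/\zeta)$, then with probability at least $1-\zeta/2$,
\begin{align*}
\tfrac12(\Sigma+\lambda)\preceq\hS+\lambda\preceq\tfrac32(\Sigma+\lambda).
\end{align*}
\end{theorem}

It is often stated for $\lambda\le\|\Sigma\|$. The form above follows by appending a constant coordinate to $x$ and restricting the conclusion to $\Hc$.

\subsection{Smooth Convex Functions and Spectral Filters}

If $f$ is convex with a $1$-Lipschitz gradient and $\eta\in(0,1]$, then co-coercivity and the descent lemma read
\begin{align*}
\|\nabla f(w)-\nabla f(w')\|^2&\le\ip{\nabla f(w)-\nabla f(w')}{w-w'},\\
f(w-\eta\nabla f(w))&\le f(w)-\tfrac\eta2\|\nabla f(w)\|^2.
\end{align*}
If $0\preceq A\preceq I$ and $\theta\ge0$, the spectral theorem gives
\begin{align}\label{eq:filter}
\Big\|A^\theta\prod_{s<t}(I-\eta_sA)\Big\|\le\sup_{0\le u\le1}u^\theta e^{-u\tau_t}\le C_\theta(1+\tau_t)^{-\theta}.
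\end{align}

\section{Additional Results}\label{app:losses}

Assumption~\ref{a:nonquad} is unaffected by rescaling the loss, so we ignore the normalization here.

\begin{proposition}
Assumption~\ref{a:nonquad} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\ell(u,y)=A(u)-yu$, where $A$ is $C^3$, $A''$ is positive and is not constant on $[-R/2,R/2]$, and the label set contains some $y_-<A'(-R/2)$ and $y_+>A'(R/2)$.
\item[(ii)] $\ell(u,y)=e^{-yu}$, with $y\in\{-1,1\}$.
\item[(iii)] $\ell(u,y)=h(u-y)$, with $h(s)=\sqrt{1+s^2}$ or $h(s)=\log\cosh s$, and $|y|\le R/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $P_\theta$ be the law on $\{y_-,y_+\}$ with mean $A'(\theta)$. It is non-degenerate, and $\rho_\theta'(u)=A'(u)-A'(\theta)$. The maximum or the minimum of $A''$ on $[-R/2,R/2]$ differs from $A''(0)$; let $\theta_1$ attain it. The remainder is $\int_{\theta_1}^u(A''(s)-A''(\theta_1))\,ds$. Its integrand is continuous, has one sign, and is nonzero at $0$.

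(ii) Take $P_\theta(y=1)=e^\theta/(2\cosh\theta)$, so that $\rho_\theta(u)=\cosh(u-\theta)/\cosh\theta$. For any $\theta_1\ne0$, the remainder is a positive multiple of $\sinh s-s$ with $s=u-\theta_1$.

(iii) Let $P_\theta$ be the point mass at $\theta$ for $\theta\ne0$, and let $P_0$ be uniform on $\{\pm R/2\}$. The remainder is $h'(s)-s$ with $s=u-\theta_1$, whose sign is opposite to that of $s$.
\end{proof}

\section{Postponed Proofs}\label{app:proofs}

\subsection{Technical Lemmas}

We first make the curvature bounds global. Define the \emph{extended loss} to equal $\ell$ on $[-B,B]$, to be $C^2$, and to have a constant second derivative on each side of this interval. It satisfies $m\le\ell''\le1$ on $\mathbb R$, with $\ell''$ still $K$-Lipschitz. Its risk agrees with $\risk$ on the ball of radius $B$, so $w_*$ still minimizes it. GD produces the same iterates for the two losses as long as they stay in this ball.

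We work with the extended loss unless stated otherwise, and check that the iterates do stay in the ball. The risks $\risk$ and $\er$ are then convex and $1$-smooth. We have $m\Sigma\preceq H\preceq\Sigma\preceq I$, and
\begin{gather}
\tfrac m2\|w-w_*\|_H^2\le\ex(w)\le\tfrac1{2m}\|w-w_*\|_H^2,\label{eq:quad}\\
\big|\ip{(\nabla^2\risk(w)-\nabla^2\risk(w'))u}{v}\big|\le\tfrac Km\|w-w'\|\,\|u\|_H\|v\|_H.\label{eq:hess}
\end{gather}
The second inequality follows from $|\ip{w-w'}{x}|\le\|w-w'\|$ and the Cauchy--Schwarz inequality. Integrating it along a segment gives
\begin{align}\label{eq:remainder}
\big|\ip{\nabla\risk(w')-\nabla\risk(w)-\nabla^2\risk(w)(w'-w)}{v}\big|\le C\|w'-w\|\,\|w'-w\|_H\|v\|_H.
\end{align}

Set $d_t:=\|Y_t-w_*\|$, $e_t:=\|Y_t-w_*\|_H$ and $l_t:=\|Y_{t+1}-Y_t\|$.

\begin{lemma}[Expected trajectory]\label{l:expected}
For all $t$,
\begin{align}\label{eq:fejer}
m\eta_te_t^2\le d_t^2-d_{t+1}^2.
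\end{align}
In particular, $d_t\le\|w_*\|$ and $\|Y_t\|\le2R$. If $\tau_T\ge4$ and $T'$ is the first index with $\tau_{T'}\ge\tau_T/2$, then
\begin{align*}
\tau_T-\tau_{T'}\ge\frac{\tau_T}4,\qquad \ex(Y_T)\le\frac{4d_{T'}^2}{\tau_T},\qquad \sum_{t=T'}^{T-1}l_t\le2R.
\end{align*}
\end{lemma}

\begin{proof}
Co-coercivity gives $d_{t+1}^2\le d_t^2-\eta_t\ip{\nabla\risk(Y_t)}{Y_t-w_*}$. The inner product is at least $me_t^2$, which proves \eqref{eq:fejer}. It is also at least $\ex(Y_t)$, which is non-increasing in $t$. Hence $(\tau_t-\tau_s)\ex(Y_t)\le d_s^2$ for $s\le t$. Since $\tau_{T'}\le\tau_T/2+1$, the first two claims of the display follow. Finally, the Cauchy--Schwarz inequality and the descent lemma yield
\begin{align*}
\Big(\sum_{t=T'}^{T-1}l_t\Big)^2\le\tau_T\sum_{t\ge T'}\eta_t\|\nabla\risk(Y_t)\|^2\le2\tau_T\,\ex(Y_{T'})\le\frac{2\tau_TR^2}{\tau_{T'}}\le4R^2. &\qedhere
\end{align*}
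\end{proof}

Given $\lambda\in(0,1]$, we use the norm $\|v\|_\lambda:=\|(H+\lambda)^{1/2}v\|$ and its dual $\|v\|_*:=\|(H+\lambda)^{-1/2}v\|$. On the event of Theorem~\ref{th:cov},
\begin{align}\label{eq:equiv}
\tfrac12\|v\|_\lambda^2\le\|v\|_{\hS}^2+\lambda\|v\|^2\le\tfrac3{2m}\|v\|_\lambda^2\qquad\text{for all }v.
\end{align}

\begin{lemma}[Sampling error]\label{l:noise}
Let $n\lambda\ge q$ and $\eps^2=q(1+\Nc(\lambda))/n$. For every deterministic function $g$ with $|g(x,y)|\le b$, the random variable
\begin{align*}
\Big\|\frac1n\sum_ig(x_i,y_i)x_i-\E[g(x,y)x]\Big\|_*
\end{align*}
has $L^q$ norm at most $Cb\eps$.
\end{lemma}

\begin{proof}
The vector $X=g(x,y)(H+\lambda)^{-1/2}x$ satisfies $\|X\|\le b/\sqrt\lambda$ and $\E\|X\|^2\le b^2\Nc(\lambda)/m$. Apply Theorem~\ref{th:pinelis} with $p=q\ge2$, and use $q/(n\sqrt\lambda)\le\sqrt{q/n}$.
\end{proof}

By Markov's inequality, a non-negative variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=\zeta/8$. We will apply this to weighted sums of sampling errors, which avoids a union bound over time.

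\subsection{Proof of Theorem~\ref{th:compare}}

Let $V_t:=W_t-Y_t$ and $\xi_t:=\nabla\er(Y_t)-\nabla\risk(Y_t)$, and take $T'$ as in Lemma~\ref{l:expected}. Since $Y_t$ is deterministic, Lemma~\ref{l:noise} applies to $\xi_t$ with $b=L$, and to $\xi_{t+1}-\xi_t$ with $b=l_t$. We use Minkowski's inequality in $L^{q/2}$ and in $L^q$, together with $\lambda\sum_{t<T}\eta_t=1$ and $\sum_{t=T'}^{T-1}l_t\le2R$. With probability at least $1-\zeta$, we obtain \eqref{eq:equiv} and
\begin{align}\label{eq:event}
\lambda\sum_{t<T}\eta_t\|\xi_t\|_*^2\le C\eps^2,\qquad \|\xi_T\|_*+\sum_{t=T'}^{T-1}\|\xi_{t+1}-\xi_t\|_*\le C\eps.
\end{align}
We work on this event. In particular, $\|\xi_t\|_*\le C\eps$ for $T'\le t\le T$.

\textbf{Step 1: the ambient norm.} Put $A_t:=\nabla\er(W_t)-\nabla\er(Y_t)$, so that $V_{t+1}=V_t-\eta_t(A_t+\xi_t)$. The inner product $\ip{A_t}{V_t}$ is at least $\|A_t\|^2$, and at least $m\|V_t\|_{\hS}^2$. Moreover,
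\begin{align*}
\|A_t+\xi_t\|^2\le\tfrac32\|A_t\|^2+3\|\xi_t\|^2\le\tfrac32\ip{A_t}{V_t}+6\|\xi_t\|_*^2.
\end{align*}
Expanding the square, and then using \eqref{eq:equiv} and Young's inequality, we get
\begin{align*}
\|V_{t+1}\|^2&\le\|V_t\|^2-\tfrac m2\eta_t\|V_t\|_{\hS}^2+2\eta_t\|\xi_t\|_*\|V_t\|_\lambda+6\eta_t\|\xi_t\|_*^2\\
&\le(1+\lambda\eta_t)\|V_t\|^2-\tfrac m8\eta_t\|V_t\|_\lambda^2+C\eta_t\|\xi_t\|_*^2.
\end{align*}
Since $\prod_{t<T}(1+\lambda\eta_t)\le e$, iterating gives the first bound below. Summing over $t$ then gives the second:
\begin{align}\label{eq:energy}
\lambda\max_{t\le T}\|V_t\|^2\le C\eps^2,\qquad \lambda\sum_{t<T}\eta_t\|V_t\|_\lambda^2\le C\eps^2.
\end{align}
As $\lambda(\tau_T-\tau_{T'})\ge1/4$, some index $s\in[T',T)$ satisfies $\|V_s\|_\lambda\le C\eps$.

\textbf{Step 2: the last iterate.} Consider the Bregman divergence
\begin{align*}
\mathcal B_t(v)&:=\er(Y_t+v)-\er(Y_t)-\ip{\nabla\er(Y_t)}{v}\\
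&=\frac1n\sum_i\ip{v}{x_i}^2\int_0^1(1-u)\,\ell''(\ip{Y_t+uv}{x_i},y_i)\,du.
\end{align*}
It satisfies $\frac m2\|v\|_{\hS}^2\le\mathcal B_t(v)\le\frac12\|v\|_{\hS}^2$ and $|\mathcal B_{t+1}(v)-\mathcal B_t(v)|\le\frac K2l_t\|v\|_{\hS}^2$. Define
\begin{align*}
\Psi_t(v):=\mathcal B_t(v)+\ip{\xi_t}{v}+C_2\eps^2.
\end{align*}
By \eqref{eq:equiv}, \eqref{eq:energy} and Young's inequality, we can choose the constant $C_2$ so that
\begin{align}\label{eq:psi}
c\,(\|v\|_\lambda^2+\eps^2)\le\Psi_t(v)\le C\,(\|v\|_\lambda^2+\eps^2)
\end{align}
for all $T'\le t\le T$ and $v\in\{V_0,\dots,V_T\}$.

The function $\Psi_t$ is $1$-smooth, and $V_{t+1}=V_t-\eta_t\nabla\Psi_t(V_t)$. Hence $\Psi_t(V_{t+1})\le\Psi_t(V_t)$. On the other hand, for $T'\le t<T$, \eqref{eq:psi} gives
\begin{align*}
\Psi_{t+1}(V_{t+1})&\le\Psi_t(V_{t+1})+Cl_t\|V_{t+1}\|_\lambda^2+\|\xi_{t+1}-\xi_t\|_*\|V_{t+1}\|_\lambda\\
&\le\Big(1+Cl_t+\frac C\eps\|\xi_{t+1}-\xi_t\|_*\Big)\Psi_t(V_{t+1}).
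\end{align*}
The product of these factors is bounded by a constant, by Lemma~\ref{l:expected} and \eqref{eq:event}. Thus $\Psi_T(V_T)\le C\Psi_s(V_s)\le C\eps^2$, which proves \eqref{eq:compare}.

\textbf{Step 3: the risk.} Since $\nabla\risk(w_*)=0$ and $0\le\ell''\le1$, Taylor's formula gives
\begin{align*}
|\risk(W_T)-\risk(Y_T)|\le\|Y_T-w_*\|_\Sigma\|V_T\|_\Sigma+\tfrac12\|V_T\|_\Sigma^2.
\end{align*}
Together with $\Sigma\preceq H/m$ and \eqref{eq:quad}, this yields \eqref{eq:bootstrap}. Finally, the hypothesis $C\eps^2\le\lambda$ and \eqref{eq:compare} give $\|W_t\|\le2R+1=B$ for all $t\le T$. The conclusions therefore hold for the original loss. \qed

\subsection{Proof of Theorem~\ref{th:bias}}

Since $\|H\|\le1$, the source condition also holds with exponent $\bar r$, so we may assume $r\le1/2$. By Lemma~\ref{l:expected}, it is enough to prove $d_t\le C(1+\tau_t)^{-r}$ for all $t$. This is clear for $r=0$, so let $r>0$.

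\textbf{Step 1: a recursion across time scales.} Let $g_s:=\nabla\risk(Y_s)-H(Y_s-w_*)$ and $\Pi_{s,t}:=\prod_{s\le j<t}(I-\eta_jH)$. Then
\begin{align*}
Y_t-w_*=-\Pi_{0,t}w_*-\sum_{s<t}\eta_s\Pi_{s+1,t}\,g_s.
\end{align*}
Take the inner product with $Y_t-w_*$. The operators $\Pi_{s,t}$ are self-adjoint contractions that commute with $H$. Hence \eqref{eq:filter}, \eqref{eq:remainder} and Young's inequality give
\begin{align}\label{eq:duhamel}
d_t^2\le C(1+\tau_t)^{-2r}+Ce_t\sum_{s<t}\eta_sd_se_s.
\end{align}

Let $t_0:=0$, and for $j\ge1$ let $t_j$ be the first index with $\tau_{t_j}\ge2^{j+1}$. The step sizes in the block $I_j:=[t_j,t_{j+1})$ have a sum between $2^j$ and $2^{j+3}$. Put $D_j:=d_{t_j}$ and $E_j:=(D_j^2-D_{j+1}^2)^{1/2}$. By \eqref{eq:fejer} and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{s\in I_j}\eta_sd_se_s\le C2^{j/2}D_jE_j,\qquad \min_{t\in I_j}e_t\le C2^{-j/2}E_j.
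\end{align*}
Apply \eqref{eq:duhamel} at an index $t\in I_J$ that attains this minimum. Since $D_{J+1}\le d_t$,
\begin{align}\label{eq:dyadic}
D_{J+1}^2\le C4^{-rJ}+CE_J\sum_{j\le J}2^{(j-J)/2}D_jE_j.
\end{align}

\textbf{Step 2: a slow uniform decay.} We have $D_j\le R$ and $\sum_jE_j^2\le R^2$. Summing \eqref{eq:dyadic} over $J$ and using $2E_JE_j\le E_J^2+E_j^2$, we find $\sum_JD_J^2\le C$. As $D_j$ is non-increasing, $D_j\le C/\sqrt{j+1}$.

\textbf{Step 3: the sharp exponent.} Insert $E_j\le D_j$ in \eqref{eq:dyadic}, take square roots, and use $\sqrt{uv}\le(u+v)/2$:
\begin{align}\label{eq:dyadic2}
D_{J+1}\le C2^{-rJ}+\tfrac12D_J+C\sum_{j\le J}2^{(j-J)/2}D_j^2.
\end{align}
Let $\theta:=\min\{r,1/3\}$ and $G_J:=\max_{j\le J}2^{\theta j}D_j$. Then
\begin{align*}
2^{\theta(J+1)}D_{J+1}\le C+2^{-2/3}G_J+C\sum_{j\le J}2^{(j-J)/6}\,D_j\cdot2^{\theta j}D_j.
\end{align*}
By Step 2, there is a constant $j_0$ such that the terms with $j\ge j_0$ contribute at most $G_J/10$. The other terms contribute at most a constant. Thus $G_{J+1}\le\max\{G_J,\,C+\frac34G_J\}$, and $G_J\le C$ for all $J$. This proves $D_J\le C2^{-rJ}$ when $r\le1/3$.

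When $1/3<r\le1/2$, it shows that $\sum_j2^{j/2}D_j^2\le C$. Then \eqref{eq:dyadic2} becomes $D_{J+1}\le C2^{-rJ}+D_J/2$, and again $D_J\le C2^{-rJ}$ because $2^{r-1}<1$. In both cases, for $t\in I_J$ we conclude that $d_t\le D_J\le C(1+\tau_t)^{-r}$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

Let $\lambda=1/\tau_T$. For large $n$ we have $\tau_T\ge4$ and $\lambda^{2\bar r+1+1/\alpha}\ge C_1q/n$. Taking $C_1\ge1$, we get $n\lambda\ge n^{1/(\alpha+1)}$ and
\begin{align*}
\eps^2\le\frac{(1+Q)\,q\,\lambda^{-1/\alpha}}n\le\frac{1+Q}{C_1}\,\lambda^{2\bar r+1}.
\end{align*}
For $C_1$ and then $n$ large enough, Theorem~\ref{th:compare} applies. With Theorem~\ref{th:bias}, it gives $\ex(W_T)\le C\lambda^{2\bar r+1}$. Since $T$ is maximal and $\tau_{T+1}\le2\tau_T$, this is at most $C(q/n)^{\nu(\bar r)}$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

In this subsection, $W_t$ and $\ex$ refer to the original loss. Constants may depend on the loss, and those in probabilistic statements may depend on $\zeta$. Fix an orthonormal family $\va,(\vb_k)_{k\ge1},(\vc_j)_{j\ge1}$, and let $p_j\propto j^{-\alpha}$ with $\sum_jp_j=1/2$. We call a distribution \emph{padded} if:
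\begin{itemize}
\item $x=\vc_j$ with probability $p_j$, and otherwise $x$ is orthogonal to all the $\vc_j$;
\item given $x$, the label has law $P_{\ip{w_*}{x}}$, for a vector $w_*$ orthogonal to all the $\vc_j$.
\end{itemize}
Such a $w_*$ minimizes every conditional risk. Hence it minimizes $\risk$, and
\begin{align}\label{eq:padded}
\ex(w)\ge\sum_jp_j\big(\rho_0(\ip{w}{\vc_j})-\rho_0(0)\big),
\end{align}
where every term is non-negative. Each $\vc_j$ is an eigenvector of $H$, with eigenvalue at most $j^{-\alpha}$.

\subsubsection{From an Expected Bias to a Bound at All Times}

\begin{lemma}\label{l:transfer}
Given $c_0>0$, $Q$ and $\zeta$, there are $c,C_3,\mu_0>0$ with the following property. Consider a padded distribution satisfying Assumption~\ref{a:data} and the capacity condition, and let $0<\mu\le\mu_0$ and $0<\Delta\le1$. Suppose that, for each $t$ with $\tau_t\le c_0/\mu$, some unit eigenvector $u$ of $H$ with eigenvalue at least $c_0\mu$ satisfies $|\ip{Y_t-w_*}{u}|\ge\Delta$. If
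\begin{align}\label{eq:nlarge}
n\ge C_3\,\Delta^{-2}\mu^{-1-1/\alpha},
\end{align}
then $\inf_t\ex(W_t)\ge c\,\mu^{-1/\alpha}/n$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
We take $C_3\ge1$, so that \eqref{eq:nlarge} implies $n\ge1/\mu_0$ and $n\mu\ge n^{1/(\alpha+1)}$. Let $T$ be the last index with $\tau_T\le c_0/\mu$.

\textbf{Times $t\le T$.} For small $\mu_0$, the value $\lambda=1/\tau_T$ is within constant factors of $\mu$. Therefore $\eps^2/\lambda\le C\mu^{-1-1/\alpha}/n\le C\Delta^2/C_3$. For large $C_3$, Theorem~\ref{th:compare} applies and gives $\max_{t\le T}\|W_t-Y_t\|\le\Delta/2$ with probability at least $1-\zeta/2$. These iterates lie in the ball of radius $B$, so \eqref{eq:quad} yields
\begin{align*}
\ex(W_t)\ge\frac m2\,c_0\mu\,\frac{\Delta^2}4\ge\frac{c\,\mu^{-1/\alpha}}n.
\end{align*}

\textbf{Times $t>T$.} Let $J:=\lfloor\mu^{-1/\alpha}\rfloor\le n$. For $j\le J$, let $n_j$ be the number of examples with $x_i=\vc_j$, let $f_j$ be the average of their losses $\ell(\cdot,y_i)$, and put $G_j:=f_j'(0)$. Here $p_j\ge c\mu$, so $np_j\ge cn^{1/(\alpha+1)}$. By the Chernoff and Hoeffding inequalities, for small $\mu_0$,
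\begin{align*}
np_j/2\le n_j\le2np_j\quad\text{and}\quad|G_j|\le m\qquad\text{for all }j\le J,
\end{align*}
with probability at least $1-\zeta/4$.

Let $\sigma^2>0$ be the variance of $\ell'(0,y)$ under $P_0$. Given features with all $n_j\ge1$, the $G_j$ are independent and centered, with $\E G_j^2=\sigma^2/n_j$ and $\E G_j^4\le3L^4/n_j^2$. By the Paley--Zygmund inequality, each event $G_j^2\ge\sigma^2/(2n_j)$ has probability at least $\sigma^4/(12L^4)$. For small $\mu_0$, at least $cJ$ of these events occur, except with probability $\zeta/4$.

We have $m\le f_j''\le1$ on $[-1,1]$ and $|G_j|\le m$. Hence $f_j$ has a minimizer $\hat u_j$ with $|G_j|\le|\hat u_j|\le1$. The coordinate $u_{j,t}:=\ip{W_t}{\vc_j}$ follows the autonomous recursion
\begin{align*}
u_{j,t+1}=u_{j,t}-\eta_t\frac{n_j}nf_j'(u_{j,t}).
\end{align*}
Each step multiplies $u_{j,t}-\hat u_j$ by a factor in $[0,\,1-m\eta_tn_j/n]$. Thus $u_{j,t}$ moves monotonically from $0$ towards $\hat u_j$. For every $t>T$ we have $\tau_tn_j/n\ge c$, so
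\begin{align*}
|u_{j,t}|\ge\big(1-e^{-m\tau_tn_j/n}\big)|\hat u_j|\ge c|G_j|.
\end{align*}
By \eqref{eq:padded}, $\ex(W_t)\ge\frac m2\sum_{j\le J}p_ju_{j,t}^2\ge cJ/n$ for all $t>T$ simultaneously.
\end{proof}

\subsubsection{A Distribution that Displaces the Expected Dynamics}

Take $\theta_1$ from Assumption~\ref{a:nonquad}. Let $\theta_2\in(0,R/2]$ and $\gamma>0$ be small constants, to be fixed in Lemma~\ref{l:displace}. For $i=1,2$, put
\begin{align*}
\rho_i:=\rho_{\theta_i},\qquad u_i:=\frac{\theta_i}R,\qquad h_i:=\rho_i''(\theta_i),\qquad v_1:=\frac{\varsigma}{u_1h_1},\qquad v_2:=-\frac{\varsigma}{u_2h_2},
\end{align*}
where the sign $\varsigma$ is chosen below. Let $\bar v:=\max_i|v_i|$, and require $\gamma\bar v\le1/2$.

Let $(\pi_k)_{k\ge1}$ be any probability vector, and set $\gamma_k:=\gamma2^{-k/2}$ and $\mu_k:=\pi_k\gamma_k^2$. Define $\mathcal D_\pi$ as the padded distribution with $w_*=R\va$ whose remaining atoms are
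\begin{align*}
x=u_i\va+\gamma_kv_i\vb_k\quad\text{with probability }\pi_k/4,\qquad i\in\{1,2\},\ k\ge1.
\end{align*}
These atoms have norm at most one, and their labels have law $P_{\theta_i}$.

Since $h_1u_1v_1+h_2u_2v_2=0$, the Hessian at $w_*$ is diagonal:
\begin{align*}
H\va=h\va,\quad h:=\tfrac14(h_1u_1^2+h_2u_2^2),\qquad H\vb_k=\tfrac14\mu_k(h_1v_1^2+h_2v_2^2)\,\vb_k.
\end{align*}
The eigenvalue of $\vb_k$ lies between $\mu_k$ and $2^{-k}$. Consequently
\begin{align*}
\Nc(\lambda)\le1+\sum_k\min\{1,2^{-k}/\lambda\}+\sum_j\min\{1,j^{-\alpha}/\lambda\}\le Q\lambda^{-1/\alpha},
\end{align*}
with $Q$ depending only on $\alpha$. The source condition holds for every $r$, with $\Gamma=Rh^{-r}$.

Write $a_t:=\ip{Y_t}{\va}$ and $b_{k,t}:=\ip{Y_t}{\vb_k}$.

\begin{lemma}\label{l:displace}
One can choose $\theta_2$, $\gamma$ and constants $\kappa,c_0>0$, independently of $\pi$ and of the schedule, so that the following holds. Whenever $\mu_k\tau_t\le c_0$, either $a_t\le R/2$ or $|b_{k,t}|\ge\frac\kappa2\sqrt{\pi_k\mu_k}$.
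\end{lemma}

\begin{proof}
Since $d_t\le R$, we have $a_t\in[0,2R]$ and $|b_{k,t}|\le R$. The coordinates of $Y_t$ along the $\vc_j$ remain zero, and the others satisfy
\begin{align}
a_{t+1}&=a_t-\frac{\eta_t}4\sum_{k,i}\pi_ku_i\,\rho_i'(u_ia_t+\gamma_kv_ib_{k,t}),\label{eq:a}\\
b_{k,t+1}&=b_{k,t}-\frac{\eta_t}4\,\pi_k\gamma_k\sum_iv_i\,\rho_i'(u_ia_t+\gamma_kv_ib_{k,t}).\label{eq:b}
\end{align}
Define
\begin{align*}
F(a):=\frac14\sum_iv_i\rho_i'(u_ia),\qquad F_i(a):=\frac{v_i}4\big(\rho_i'(u_ia)-h_iu_i(a-R)\big).
\end{align*}
The linear terms cancel, so $F=F_1+F_2$. By Assumption~\ref{a:nonquad}, we can choose $\varsigma$ so that $F_1\ge0$ on $[0,R]$ and $F_1(0)>0$. Taylor's formula gives the first bound below. The second follows from \eqref{eq:fejer}, $e_s^2\ge h(a_s-R)^2$ and $h\ge mu_1^2/4$:
\begin{align}\label{eq:F}
|F_i(a)|\le\frac{K|u_i|}{8m}(a-R)^2\ \text{ on }[0,2R],\qquad \sum_{s\ge t}\eta_s(a_s-R)^2\le C_0d_t^2.
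\end{align}
Here $C_0:=4/(mu_1)^2$ depends on neither $\theta_2$ nor $\gamma$. In particular, $\sum_s\eta_s|F(a_s)|\le C_4:=KC_0R^2/m$.

\textbf{Step 1: the initial push.} Fix $a_\circ\in(0,R/2)$ such that $F_1\ge F_1(0)/2$ on $[0,a_\circ]$, and let $\kappa:=a_\circ F_1(0)/(6L)$. Suppose that $a_t>R/2$, and let $t'\le t$ be the first index with $a_{t'}>a_\circ$. Since $|a_{s+1}-a_s|\le L\eta_s$, we have $\tau_{t'}\ge a_\circ/L$, and so
\begin{align*}
\sum_{s<t'}\eta_sF_1(a_s)\ge3\kappa.
\end{align*}

\textbf{Step 2: the push is never cancelled.} By \eqref{eq:F}, we can fix $\theta_2$ so small that $\sum_s\eta_s|F_2(a_s)|\le\kappa$. This also fixes $\bar v$.

The term $F_1(a_s)$ can be negative only if $a_s>R$. Fix $\omega\in(0,R)$ with $KC_0\omega^2/m\le\kappa$, and let $t''\ge1$ be the first index with $a_{t''}\ge R-\omega$. By \eqref{eq:F}, this index exists and $\tau_{t''}\le C_0R^2/\omega^2$. The component of $x$ in the span of the $\vb_k$ has norm at most $\gamma\bar v$, so
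\begin{align*}
\Big(\sum_kb_{k,t''}^2\Big)^{1/2}\le L\gamma\bar v\,C_0R^2/\omega^2.
\end{align*}
Removing the terms $\gamma_kv_ib_{k,t}$ from \eqref{eq:a} changes its right-hand side by at most $\gamma\bar vR$. Without them, the update multiplies $a_t-R$ by a factor in $[0,1]$. Hence $R-\omega\le a_{t''}\le R+\gamma\bar vR$.

We now fix $\gamma$ so small that these bounds give $d_{t''}\le2\omega$. Then $\sum_{s\ge t''}\eta_s|F_1(a_s)|\le\kappa$ by \eqref{eq:F}, while $F_1(a_s)\ge0$ for $s<t''$. Combined with Step 1, this proves
\begin{align}\label{eq:push}
a_t>R/2\quad\Longrightarrow\quad\sum_{s<t}\eta_sF(a_s)\ge\kappa.
\end{align}

\textbf{Step 3: relaxation is slow.} Each $\rho_i'$ is $1$-Lipschitz on $[-B,B]$, so summing \eqref{eq:b} gives
\begin{align*}
\Big|b_{k,t}+\pi_k\gamma_k\sum_{s<t}\eta_sF(a_s)\Big|\le\bar v^2\mu_k\tau_t\max_{s\le t}|b_{k,s}|.
\end{align*}
Suppose that $\mu_k\tau_t\le c_0$, where $\bar v^2c_0\le\min\{1/2,\kappa/(4C_4)\}$. Applying the last inequality at all times up to $t$ shows that $\max_{s\le t}|b_{k,s}|\le2C_4\pi_k\gamma_k$. Its right-hand side is therefore at most $\kappa\pi_k\gamma_k/2$. We conclude by \eqref{eq:push} and the identity $\pi_k\gamma_k=\sqrt{\pi_k\mu_k}$.
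\end{proof}

\subsubsection{End of the Proof}

Decrease $c_0$ so that $c_0\le h$. By Lemma~\ref{l:displace}, for each $k$ with $0<\mu_k\le\mu_0$, the distribution $\mathcal D_\pi$ satisfies the hypothesis of Lemma~\ref{l:transfer} with
\begin{align*}
\mu=\mu_k,\qquad u\in\{\va,\vb_k\},\qquad \Delta=\tfrac12\min\{1,R,\kappa\}\sqrt{\pi_k\mu_k}.
\end{align*}
Condition \eqref{eq:nlarge} then reads $n\ge N_k:=C\pi_k^{-1}\mu_k^{-2-1/\alpha}$. If $N_k\le n\le C'N_k$ for a constant $C'$, we obtain, with probability at least $1-\zeta$,
\begin{align}\label{eq:final}
\inf_t\ex(W_t)\ge\frac{c\,\mu_k^{-1/\alpha}}n\ge c\,\pi_k^{1/(2\alpha+1)}\,n^{-2\alpha/(2\alpha+1)}.
\end{align}
Recall that $\nu(1/2)=2\alpha/(2\alpha+1)$.

\textbf{Part (ii).} Take $\pi_k=1/(k(k+1))$. The sequence $N_k$ increases at least geometrically, and its consecutive ratios are bounded. For each large $n$, there is thus an index $k\le C\log n$ with $\mu_k\le\mu_0$ and $N_k\le n\le C'N_k$. Since $2/(2\alpha+1)<1$, we have $\pi_k^{1/(2\alpha+1)}\ge c/\log n$, and \eqref{eq:final} gives the claim.

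\textbf{Part (i), $r\ge1/2$.} Let $\pi$ be the point mass at $k$, so that $N_k=C(\gamma^22^{-k})^{-2-1/\alpha}$. Choose the largest $k$ with $N_k\le n$, and apply \eqref{eq:final}.

\textbf{Part (i), $r<1/2$.} Here a single slow direction suffices. Take the padded distribution with $w_*=\frac R2\mu^r\va$ and one remaining atom $x=\sqrt\mu\,\va$. The eigenvalue of $\va$ lies in $[m\mu/2,\mu/2]$, so Assumption~\ref{a:source} holds with constants independent of $\mu$. We have $|a_{t+1}-a_t|\le\eta_t\mu\|w_*\|/2$, and hence $|\ip{Y_t-w_*}{\va}|\ge R\mu^r/4$ while $\tau_t\le1/\mu$.

Apply Lemma~\ref{l:transfer} with $c_0=m/2$ and $\Delta=\min\{1,R/4\}\mu^r$, choosing $\mu$ so that \eqref{eq:nlarge} is an equality. Then $\mu$ is of order $n^{-1/(2r+1+1/\alpha)}$, and $\mu^{-1/\alpha}/n$ is of order $n^{-\nu(r)}$. \qed

\subsection{Proof of Theorem~\ref{th:restart}}

Let $\lambda=1/T$ and $\beta_j:=\|w^{(j)}-w_*\|_\lambda$. We use the previous results with sample size $\lfloor n/(k+1)\rfloor$ and failure probability $\zeta/(k+1)$, which changes $\eps$ by at most a constant factor. The choice of $T$ gives $\eps\le C\lambda^{r+1/2}$. For large $n$, Theorems~\ref{th:compare} and~\ref{th:bias} yield $\beta_0\le C\lambda$. We claim that, if $\beta_{j-1}\le C\lambda$, then with conditional probability at least $1-\zeta/(k+1)$,
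\begin{align}\label{eq:contract}
\beta_j\le C\big(\lambda^{r+1/2}+\sqrt\lambda\,\beta_{j-1}\big).
\end{align}
Iterating $k$ times gives $\beta_k\le C(\lambda^{r+1/2}+\lambda^{1+k/2})\le C\lambda^{r+1/2}$, and the theorem follows from \eqref{eq:quad}. Moreover, $\|w^{(j)}-w_*\|\le C\sqrt\lambda\le1$ for large $n$, so the loss is only evaluated on $[-B,B]$.

To prove \eqref{eq:contract}, condition on $\bar w:=w^{(j-1)}$, which is independent of $S_j$. Write
\begin{align*}
\beta:=\beta_{j-1},\qquad \bar H:=\nabla^2\risk(\bar w),\qquad \hH:=\nabla^2\widehat\risk_{S_j}(\bar w),\qquad \hat g:=\nabla\widehat\risk_{S_j}(\bar w)+\hH(w_*-\bar w),
\end{align*}
and note that $\|\bar w-w_*\|\le\beta/\sqrt\lambda$. The iteration is linear, and
\begin{align}\label{eq:linear}
w^{(j)}-w_*=-(I-\hH)^Tw_*-\sum_{s<T}(I-\hH)^s\hat g.
\end{align}
On the event \eqref{eq:equiv} for $S_j$, we have $c(H+\lambda)\preceq\hH+\lambda\preceq C(H+\lambda)$. By \eqref{eq:filter}, for $0\le s\le T$ and all $v$,
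\begin{align}\label{eq:smoothing}
\|(I-\hH)^sv\|\le\frac{C\|v\|_*}{\sqrt{1+s}},\qquad \|(I-\hH)^sv\|_\lambda\le\frac{C\|v\|}{\sqrt{1+s}}.
\end{align}

\textbf{The second term of \eqref{eq:linear}.} Since $\|(\hH+\lambda)\sum_{s<T}(I-\hH)^s\|\le2$, its $\|\cdot\|_\lambda$ norm is at most $C\|\hat g\|_*$. By \eqref{eq:remainder} and $\nabla\risk(w_*)=0$,
\begin{align*}
\|\E\hat g\|_*\le C\beta^2/\sqrt\lambda\le C\sqrt\lambda\,\beta.
\end{align*}
By Lemma~\ref{l:noise} with $b=L+1$, the variable $\|\hat g-\E\hat g\|_*$ has $L^q$ norm at most $C\eps$.

\textbf{The first term of \eqref{eq:linear}.} We compare it with the deterministic trajectory $U_s:=(I-H)^sw_*$. For $t:=\lfloor T/2\rfloor$,
\begin{align*}
(I-\hH)^tw_*=U_t+\sum_{s<t}(I-\hH)^{t-1-s}\big[(H-\bar H)U_s+(\bar H-\hH)U_s\big].
\end{align*}
By \eqref{eq:filter} and \eqref{eq:hess},
\begin{align*}
\|U_t\|\le C\lambda^r,\qquad \|(H-\bar H)U_s\|_*\le\frac{C\beta}{\sqrt\lambda}(1+s)^{-r-1/2}.
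\end{align*}
Because $r>1/2$, we have $\sum_{s<t}(t-s)^{-1/2}(1+s)^{-r-1/2}\le C\sqrt\lambda$. Lemma~\ref{l:noise} with $b=R$ and Minkowski's inequality show that $\sum_{s<t}(t-s)^{-1/2}\|(\bar H-\hH)U_s\|_*$ has $L^q$ norm at most $C\eps/\sqrt\lambda$.

Apply Markov's inequality to this sum and to $\|\hat g-\E\hat g\|_*$, and intersect with the event \eqref{eq:equiv}. The resulting event has the required probability. On it, the first bound of \eqref{eq:smoothing} gives
\begin{align*}
\|(I-\hH)^tw_*\|\le C\big(\lambda^r+\beta+\eps/\sqrt\lambda\big).
\end{align*}
The second bound of \eqref{eq:smoothing}, applied to the remaining $T-t\ge T/2$ steps, then gives
\begin{align*}
\|(I-\hH)^Tw_*\|_\lambda\le C\big(\lambda^{r+1/2}+\sqrt\lambda\,\beta+\eps\big).
\end{align*}
Adding the two terms and using $\eps\le C\lambda^{r+1/2}$ proves \eqref{eq:contract}. \qed

\end{document}
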